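# NEAR DEGENERACY THAT SURVIVES PERTURBATION: LIMITS ON THE THRESHOLD OF A HYBRID METHOD FOR CONSTRAINED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid trust region method of Sagara and Fukushima freezes every constraint whose slack is below a threshold $\epsilon_1$, and its convergence theorem assumes that the frozen constraints are linearly independent. We ask for how large a threshold this can be guaranteed by the best perturbation of the data. We construct a polytope with $n$ variables and $2n$ constraints such that every perturbation of the matrix and right-hand side, of size at most $1/n$ in the maximum row sum norm, leaves an edge of length at most $n^{-(1-o(1))\ln n/\ln\ln n}$. Let $\epsilon_1=n^{-k}$, with $k>0$ fixed and $n$ large. On each perturbed polytope, some linear least squares objective and starting point then make the method freeze dependent constraints, provided that it starts at its fixed maximum radius and uses a small enough step tolerance. For all large $m$ and $n\ge m$, we also construct $m$ inequalities in $n$ nonnegative variables for which no right-hand side perturbation of size $\beta\le1/2$ guarantees independence at a threshold above $\beta\binom{n+m}{m}^{-c}$. This last bound is optimal up to the constant $c>0$.

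## 1. Introduction

In [14], Sagara and Fukushima combine interior trust regions with an active set strategy to solve

$$\text{minimize } \tfrac12\|F(x)\|_2^2\quad\text{subject to } A^Tx\le b,\quad x\ge0, \tag{1.1}$$

where $A\in R^{n\times m}$ and $b\in R^m$. Constraints with slack below $\epsilon_1$ are frozen, so that the trust region of radius $\Delta$ contains a ball of radius $\epsilon_1\Delta$ in the remaining variables. Their convergence theorem requires the frozen constraints to be independent, and they note that nondegeneracy ensures this for sufficiently small $\epsilon_1$. Numerical stability thus calls for a large threshold, and the theorem for a small one. The aim of this paper is to show that perturbing the data cannot in general reconcile the two, even if the perturbation is chosen with full knowledge of the constraints.

Charnes [4] removes exact degeneracy by perturbing $b$, and Megiddo and Chandrasekaran [10] do so with polynomially many bits. Bach, Black, Huiberts and Kafer [1] analyze the simplex method under the random perturbations used in solvers. Rademacher and Shu [13] prove that convex hulls of Gaussian points have exponentially small vertex-facet distance with probability bounded away from zero. Shmalo [15] finds the exponential rate of the worst square submatrix of a Gaussian matrix, the random case of a conjecture of Balan and Wang [2]. These probabilistic bounds do not exclude a well conditioned instance close to every given one. Kane, Lovett and Rao [7] do treat all choices of weights, in a problem on the cycles of complete bipartite graphs. In our terms, their theorem gives systems for which a right-hand side perturbation of size $\beta$ secures a threshold of at most $\beta2^{-\Omega(\sqrt m)}$.

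We prove three results.

1. There is a ball of data of radius $1/n$, with $m=n$, in which every polytope has a superpolynomially short edge and a superpolynomially small safe threshold (Corollary 3.1). Radius $(\ln n)^{-2}$ is also possible. We know of no earlier bound of this kind against all perturbations of both $A$ and $b$.
2. On these polytopes, for inverse polynomial thresholds, the method of [14] can run into a dependent frozen set (Theorem 4.1). The objective and starting point depend on the perturbed data and the parameters. The initial radius is $\Delta_{max}$, and the step tolerance is at most $\Delta_{max}\epsilon_1/(2\sqrt n)$.
3. For right-hand side perturbations and $n\ge m$, the exponent $\sqrt m$ improves to $\ln\binom{n+m}{m}$, which is the optimal order for polynomially bounded coefficients (Corollary 5.1).

Section 2 defines the largest safe threshold. Sections 3, 4 and 5 prove the three results in turn.

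## 2. The Margin of Nondegeneracy

Throughout, $\|\cdot\|$ is the maximum norm of a vector or the maximum absolute row sum of a matrix, and $e$ is the vector of ones. Put $y=b-A^Tx$, $z=z(x)=(x,y)$ and $B=[A^T,I]$. The constraints become $Bz=b$, $z\ge0$. We call all components of $z$ *slacks*.

We need only the initial phase of the method of [14]. At a point with $z(x)>0$, let

$$\|p\|_x^2=\sum_{i=1}^n\Big(\frac{p_i}{x_i}\Big)^2+\sum_{j=1}^m\Big(\frac{(A^Tp)_j}{y_j}\Big)^2 .$$

As long as no constraint is frozen, the trial step solves

$$\text{minimize } \|F(x)+\nabla F(x)^Tp\|_2\quad\text{subject to } \|p\|_x\le\Delta, \tag{2.1}$$

where $\Delta\le\Delta_{max}<1$. If $\|p\|_2\ge\epsilon_2$, the step undergoes the usual ratio test. For affine $F$ the ratio is one, so the step is accepted and a radius equal to $\Delta_{max}$ keeps that value. All constraints with $z_k<\epsilon_1$ at the new point are then frozen.

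Assumption (2.6) of [14] says that the frozen rows of $A^T$, restricted to the unfrozen variables, are independent. Each unfrozen $y_j$ contributes a unit column to $B$, so an equivalent form is:

$$\text{the columns } B_k \text{ with } z_k\ge\epsilon_1 \text{ span } R^m. \tag{2.2}$$

Let $z_{[m]}$ be the $m$-th largest component of $z$. We define the *margin* of a feasible system by

$$\nu(A,b)=\min\{z_{[m]}\mid Bz=b,\ z\ge0\}.$$

It is positive exactly when the system is primal nondegenerate.

**Proposition 2.1** *Condition (2.2) holds at every feasible point if and only if $\epsilon_1\le\nu(A,b)$.*

**Proof.** If $\nu<\epsilon_1$, some feasible point has fewer than $m$ slacks of size at least $\epsilon_1$, and (2.2) fails there. Conversely, let (2.2) fail at $z$, and put $K=\{k\mid z_k\ge\epsilon_1\}$. By Carathéodory's theorem, $\sum_{k\in K}z_kB_k$ is a nonnegative combination of at most $m-1$ of these columns. Substituting this combination gives a feasible point with $z_{[m]}<\epsilon_1$. □

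We call $(A',b')$ an *$(\alpha,\beta)$-perturbation* of $(A,b)$ if $\|(A'-A)^T\|\le\alpha$ and $\|b'-b\|\le\beta$. A standard union bound shows what can always be achieved.

**Proposition 2.2** *Let $(A,b)$ be feasible, let $s$ be the sum of the absolute values of the entries of $B$, and put $H=\binom{n+m}{m-1}$. For each $\beta>0$, some feasible $(0,\beta)$-perturbation has margin at least $\beta/(4sH)$.*

**Proof.** The columns of $B$ span at most $H$ hyperplanes. Give each a normal $h$ with $\|h\|=1$. If $b'$ is uniform in $b+[0,\beta]^m$, then $|h^Tb'|<\beta/(4H)$ has probability at most $1/(2H)$. Choose $b'$ avoiding all these events. The system stays feasible because $b'\ge b$.

For any feasible $z$, the columns of its $m-1$ largest components lie in one of the hyperplanes, since $B$ has rank $m$. Hence $\beta/(4H)\le|h^TBz|\le s\,z_{[m]}$. □

## 3. Perturbations of All the Data

We first explain the idea. A constraint with geometrically decreasing coefficients passes very close to some vertex of a cube, but a perturbation of size $\delta$ can erase all its coefficients below $\delta$. We therefore use such constraints only to confine other variables to intervals of length about $\delta$. Moving those variables across their intervals causes errors of only about $\delta^2$. They can thus confine a further generation of variables to still shorter intervals, and so on.

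The system is a deformed cube in the manner of Klee and Minty [9]. A ratio above $1/2$ makes greedy approximation tolerate errors, which is the overlap principle behind the blenders of Bonatti and Díaz [3]. The exchange of size for precision resembles that of Karmarkar and Karp [8].

Fix integers $D\ge1$, $L\ge7$ and $m=n\ge(L+1)^D$, and put

$$\lambda=\frac23,\qquad \omega=\frac1{24D},\qquad \theta=6\lambda^L<\frac12,\qquad \alpha=\omega\lambda^L=\frac{\omega\theta}{6}.$$

We build a tree whose root $r$ has *level* $D$. A node $v$ of level $j$ has a child $c(v,i,l)$ of level $i$ for each $0\le i<j$ and $1\le l\le L$. By induction, the subtree at $v$ has $(L+1)^j$ nodes. We add isolated nodes of level $0$ to obtain $n$ nodes, which index both the variables and the inequalities.

Let the matrix $N$ have entries $N_{v,c(v,i,l)}=\omega\lambda^{l-1}$ and zeros elsewhere. For $0\le i\le j$, let

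$$t(j,i)=\frac32\Big(\theta^j+\omega\sum_{k=i}^{j-1}\theta^k\Big).$$

Our system is

$$A^T=I+N,\qquad b_v=t(j,0)\ \text{ for } v \text{ of level } j. \tag{3.1}$$

We have $\|N\|\le3D\omega=1/8$ and $3\omega/2\le b_v\le3/2$.

Let $(A',b')$ be any $(\alpha,\omega)$-perturbation, and write $A'^T=I+N+E$. Then $\|N+E\|\le1/4$. The feasible region is

$$P'=\{x\mid 0\le x\le w(x)\},\qquad w(x)=b'-(N+E)x .$$

It satisfies

$$[0,\omega/3]^n\subset P'\subset[0,2]^n. \tag{3.2}$$

The first inclusion follows from $b'\ge(\omega/2)e$ and $\|A'^T\|\le5/4$. For the second, the inequality indexed by a largest coordinate of $x$ gives $(1-\alpha)\|x\|\le\|b'\|$, because $N\ge0$.

For a set $U$ of nodes, let $\Pi_U$ be the coordinate projection onto $U$. Let $x^U$ be the unique fixed point of the contraction $x\mapsto\Pi_Uw(x)$. If $w(x^U)>0$, then $x^U$ is a vertex of $P'$ with exactly $n$ active constraints, and its positive slacks are the numbers $w_v(x^U)$.

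**Proposition 3.1** *Let $U$ consist of nodes of level less than $i$, and $S$ of nodes of level $i$. Put $s=\Pi_Sw(x^U)$. Then there is a vector $\rho$ with $\|\rho\|\le\frac43\alpha\|s\|$ such that*

$$w(x^{U\cup S})=w(x^U)-Ns+\rho,\qquad x^{U\cup S}=x^U+s+\Pi_{U\cup S}\,\rho. \tag{3.3}$$

**Proof.** Define $\rho$ by the first equation, and write $\Pi=\Pi_{U\cup S}$. The vector $Ns$ is supported on parents of nodes in $S$, which have level greater than $i$. Thus $\Pi Ns=0$. Since $\Pi w(x^U)=x^U+s$, applying $\Pi$ to the first equation gives the second. The definition of $w$ now yields

$$\rho=Ns-(N+E)(s+\Pi\rho)=-Es-(N+E)\Pi\rho .$$

Hence $\|\rho\|\le\alpha\|s\|+\|\rho\|/4$. □

**Theorem 3.1** *For every $(\alpha,\omega)$-perturbation of (3.1), the polytope $P'$ has a vertex with exactly $n$ zero slacks and another slack in $[\theta^D,2\theta^D]$. In particular, $\nu(A',b')\le2\theta^D$. Moreover, $P'$ has an edge of length at most $3\theta^D$ in the maximum norm.*

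**Proof.** We construct sets $\emptyset=U_0\subset U_1\subset\dots\subset U_D$, where $U_i$ consists of nodes of level less than $i$. For every node $v$ of level $j$, the vector $w^i=w(x^{U_i})$ will satisfy

$$|w^i_v-t(j,i)|\le\omega\theta^i\qquad\text{if } j\ge i, \tag{3.4}$$

$$w^i_v\ge\theta^j-3\alpha\sum_{k=j}^{i-1}\theta^k\qquad\text{if } j<i. \tag{3.5}$$

These conditions hold for $i=0$, because $w^0=b'$. Since $t(i,i)=\frac32\theta^i$, condition (3.4) implies

$$\theta^i\le w^i_v\le2\theta^i\qquad\text{for } v\text{ of level } i. \tag{3.6}$$

Suppose that $U_i$ is given and $i<D$. For each node $v$ of level $j>i$, we select some of its children of level $i$. Start with the remainder $R=w^i_v-t(j,i+1)$. As $t(j,i)-t(j,i+1)=\frac32\omega\theta^i$, we have $0\le R\le3\omega\theta^i$. For $l=1,\dots,L$ in turn, put

$$a_l=\omega\lambda^{l-1}w^i_{c(v,i,l)}\in[\,\omega\lambda^{l-1}\theta^i,\ 2\omega\lambda^{l-1}\theta^i\,].$$

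If $a_l\le R$, select $c(v,i,l)$ and subtract $a_l$ from $R$. Otherwise leave $R$ unchanged.

If $R\le3\omega\lambda^{l-1}\theta^i$ before this operation, then in either case $0\le R\le2\omega\lambda^{l-1}\theta^i=3\omega\lambda^l\theta^i$ after it. The final remainder therefore lies in $[0,\omega\theta^{i+1}/2]$.

No node has two parents, so the selections do not conflict. Let $S$ contain all selected nodes, put $U_{i+1}=U_i\cup S$, and apply Proposition 3.1. By (3.6),

$$\|\rho\|\le3\alpha\theta^i=\omega\theta^{i+1}/2 .$$

For $v$ of level $j>i$, the number $w^{i+1}_v-t(j,i+1)$ is the final remainder plus $\rho_v$. This proves (3.4) for $i+1$. For $j\le i$ we have $(Ns)_v=0$, so (3.5) for $i+1$ follows from (3.5) and (3.6). The induction is complete.

The right-hand side of (3.5) is at least $(1-6\alpha)\theta^j>0$, however many terms the sum has. Thus $w^D>0$, and $x^{U_D}$ is a vertex with exactly $n$ zero slacks. By (3.6), its slack $y_r=w^D_r$ lies in $[\theta^D,2\theta^D]$.

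Finally, apply Proposition 3.1 with $i=D$ and $S=\{r\}$. Now $Ns=0$ and $\|\rho\|\le3\alpha\theta^D$, so $w$ remains positive. The vertices $x^{U_D}$ and $x^{U_D\cup\{r\}}$ are distinct and share $n-1$ independent active constraints. Hence they are adjacent, and by (3.3) their distance is at most $3\theta^D$. □

**Corollary 3.1** *Let $n\ge3$ and $\exp(-n/3)\le\delta\le1/(1000\ln n)$, and put*

$$D=\Big\lfloor\frac{\ln n}{\ln(3\ln(1/\delta))}\Big\rfloor .$$

*There is a system of the form (3.1) such that every $(\delta,\delta)$-perturbation has margin, and shortest edge length, at most $3(216\,\delta\ln n)^D$.*

**Proof.** We have $1\le D\le\ln n$. Choose $L=\lfloor\log_{3/2}(\omega/\delta)\rfloor$, so that $\delta\le\alpha<3\delta/2$. Then $\theta<216D\delta\le216\,\delta\ln n\le0.216$, which forces $L\ge7$. Also $L+1\le3\ln(1/\delta)$, so $(L+1)^D\le n$. Since $\delta\le\alpha\le\omega/2$, Theorem 3.1 applies. □

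For $\delta=1/n$, the bound is

$$n^{-(1-o(1))\ln n/\ln\ln n}. \tag{3.7}$$

For $\delta=(\ln n)^{-2}$, it is $n^{-(1-o(1))\ln\ln n/\ln\ln\ln n}$, which is still superpolynomially small.

The facial distance of a polytope [12], which governs linear convergence bounds for Frank-Wolfe methods, is at most the Euclidean length of any edge. It is therefore also superpolynomially small throughout these balls, although (3.2) shows that the polytopes are well rounded.

Perturbing the bounds $x\ge0$ as well does not help. If their coefficient rows and constants change by at most $\delta$, we take their new slacks as variables. The result is a $(3\delta,3\delta)$-perturbation of (3.1).

## 4. Failure of the Rank Condition along a Run

A small margin only says that (2.2) fails somewhere. We now show that the method can reach such a point from well inside the feasible region. The key observation is that the set where all slacks are at least $\epsilon_1$ is itself a perturbation of (3.1).

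**Theorem 4.1** *Let $(A',b')$ be any $(\alpha,\omega/2)$-perturbation of (3.1). Let $\Delta=\Delta_{max}\in(0,1)$, and suppose that*

$$\frac{96\sqrt n\,\theta^D}{\omega\Delta}\le\epsilon_1\le\frac{\omega}{12},\qquad 0<\epsilon_2\le\frac{\Delta\epsilon_1}{2\sqrt n}. \tag{4.1}$$

*Then there are a residual $F(x)=M(x-a)$ with $M$ nonsingular, and a starting point with all slacks at least $(1-\Delta)\omega/3$, with the following property. The method of [14], started with radius $\Delta$, freezes no constraint until a single step freezes at least $n+1$ of them. At that point (2.2) fails.*

**Proof.** Since $\|e+A'^Te\|\le9/4$, the pair $(A',\,b'-\epsilon_1(e+A'^Te))$ is an $(\alpha,\omega)$-perturbation of (3.1). Add $\epsilon_1e$ to the vertex that Theorem 3.1 gives for this pair. We obtain $\bar x\in P'$ and a set $K$ of $n+1$ indices such that

$$z(\bar x)\ge\epsilon_1e,\qquad z_k(\bar x)\le\epsilon_1+2\theta^D\le2\epsilon_1\quad(k\in K).$$

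The point $x^c=(\omega/3)e$ has all slacks at least $\omega/3$, because $b'\ge\omega e$. Put $d=\bar x-x^c\neq0$ and $x(\tau)=x^c+\tau d$. By (3.2), $\|d\|\le2$.

For $0\le\tau<1$, all slacks of $x(\tau)$ exceed $\epsilon_1$. Each slack in $K$ decreases in $\tau$ at a rate of at least $\omega/3-2\epsilon_1\ge\omega/6$. With $\sigma=12\theta^D/\omega<1$, it follows that

$$z_k(x(\tau))<\epsilon_1\qquad\text{for all } k\in K \text{ and } \tau>1+\sigma. \tag{4.2}$$

We first find steps along this line that jump over $[1,1+\sigma]$. If $z(x)\ge\epsilon_1e$ and $p\ne0$, then $\|A'^T\|\le5/4$ gives

$$\|p\|_x<2\sqrt n\,\|p\|/\epsilon_1. \tag{4.3}$$

The function $\phi(\tau)=\tau+\Delta/\|d\|_{x(\tau)}$ is continuous on $[0,1)$. By (4.1) and (4.3), $\phi(\tau)>\tau+2\sigma$. By the intermediate value theorem, each $\tau\in(\phi(0),1)$ therefore has a preimage in $(0,\tau-2\sigma)$. Taking preimages repeatedly, starting from $1-\sigma/2$, we obtain a finite sequence with

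$$0\le\tau_0\le\phi(0),\qquad \tau_{k+1}=\phi(\tau_k)\ \ (0\le k\le T),\qquad \tau_T=1-\sigma/2 .$$

In particular, $\tau_{T+1}>1+\sigma$. We start at $x^0=x(\tau_0)$. Since $\|x^0-x^c\|_{x^c}\le\Delta$, its slacks are at least $(1-\Delta)\omega/3$.

Next we choose the objective. Let $a=x(\tau_{T+1}+1)$, let $\Pi$ be the orthogonal projection onto the span of $d$, and put

$$F_\kappa(x)=\big(\Pi+\kappa(I-\Pi)\big)(x-a),\qquad\kappa>0 .$$

Let $x^k_\kappa$ be the points generated from $x^0$ by (2.1) with radius $\Delta$. They lie in the compact set $P'$. We claim that $x^k_\kappa\to x(\tau_k)$ as $\kappa\to\infty$, for each $k\le T+1$.

Suppose that this holds for some $k\le T$. For each $\tau\in(\tau_k,\tau_{k+1})$, the point $x(\tau)$ lies in the trust region at $x^k_\kappa$ when $\kappa$ is large. Hence

$$\limsup_{\kappa\to\infty}\|F_\kappa(x^{k+1}_\kappa)\|_2\le\|x(\tau_{k+1})-a\|_2 .$$

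Every limit point of $x^{k+1}_\kappa$ thus lies on the line and is no farther from $a$ than $x(\tau_{k+1})$. It also lies in the trust region at $x(\tau_k)$. The only such point is $x(\tau_{k+1})$, which proves the claim.

By (4.3), each limiting step has Euclidean length greater than $\Delta\epsilon_1/(2\sqrt n)\ge\epsilon_2$. All the inequalities that we need are strict and finite in number. So, for large $\kappa$, the method accepts these steps, all slacks exceed $\epsilon_1$ at $x^0_\kappa,\dots,x^T_\kappa$, and by (4.2) the slacks in $K$ are below $\epsilon_1$ at $x^{T+1}_\kappa$. At most $n-1<m$ slacks then remain unfrozen. □

These objectives have bounded level sets and positive definite Hessians. Almost all perturbations are also nondegenerate. The hypothesis of [14] that fails is thus the rank condition alone.

For the system of Corollary 3.1 with $\delta=1/n$ and fixed $\Delta$, the range of $\epsilon_1$ in (4.1) extends from a quantity of the form (3.7) to at least $1/(288\ln n)$. For each fixed $k>0$, it contains $n^{-k}$ once $n$ is large.

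## 5. Perturbations of the Right-Hand Side

We now seek a system with small integer data whose margin is an exponentially small fraction of the perturbation, at every scale. As in [7], we use the pigeonhole principle to find two objects of nearly equal weight. We need a family in which the difference of any two members is normal to a hyperplane spanned by columns of $B$. A similar pairwise property appears in Padberg's study of the Boolean quadric relaxation [11]. To obtain a large family with few columns, we use an expander code [16].

By Friedman's theorem [5], for every sufficiently large $V$ there is a simple $400$-regular graph $G$ on $V$ vertices whose adjacency eigenvalues, other than the largest, have absolute value at most $2\sqrt{399}+1<41$. For vertex sets $X$ and $Y$, let $e(X,Y)$ count the adjacent pairs in $X\times Y$. The expander mixing lemma [6] states that

$$\Big|e(X,Y)-\frac{400|X||Y|}{V}\Big|\le41\sqrt{|X||Y|}. \tag{5.1}$$

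The $m=200V$ edges of $G$ will index the inequalities. Call two distinct edges *linked* if an endpoint of one is adjacent to an endpoint of the other. Edges sharing an endpoint are linked, and there are at most $400^2m$ linked pairs.

**Proposition 5.1** *For each prime $q\ge401$, there is a set $C\subset\{0,\dots,q-1\}^m$ with $|C|\ge q^{m/2}$ such that the difference of any two distinct members has a support that is connected under linking.*

**Proof.** Number the edges at each vertex $v$ as $g(v,1),\dots,g(v,400)$. Let $C$ consist of the solutions of

$$\sum_{j=1}^{400}j^k\,\xi_{g(v,j)}\equiv0\pmod q\qquad\text{for all } v \text{ and } k=0,\dots,99 .$$

There are $m/2$ equations, so $|C|\ge q^{m/2}$.

The difference $h$ of two distinct members satisfies the same congruences, and its nonzero entries are nonzero modulo $q$. By the Vandermonde determinant, every vertex meets either no edge or at least $101$ edges of the support of $h$.

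Let $X$ be the vertex set of a component of the subgraph formed by this support. Then $e(X,X)\ge101|X|$, and (5.1) gives $|X|\ge0.15V$. For two components $X$ and $Y$, it then gives $e(X,Y)\ge(60-41)\sqrt{|X||Y|}>0$. Any two components therefore contain a linked pair of edges. □

Let $u_g$ denote the unit vectors of $R^m$. We define $A^T$ to have the columns

$$-u_g\ \text{ for each edge } g,\qquad i\,u_f+j\,u_g\ \text{ for each linked pair } \{f,g\}, \tag{5.2}$$

where $i$ and $j$ range over the integers with $1\le|i|,|j|<q$. There are at most $10^6q^2m$ columns. Since $A^Te=-e$, the system with $b=0$ is strictly feasible.

**Theorem 5.1** *Let $A$ be given by (5.2), and let $\|(A'-A)^T\|\le\alpha\le1/(2mq)$. For every $b'\in R^m$, the system $(A',b')$ has a feasible point $z$ with $\|z\|\le2mq\|b'\|$ and*

$$z_{[m]}\le mq\,(q^{-m/2}+2mq\alpha)\,\|b'\|. \tag{5.3}$$

**Proof.** The numbers $\xi^Tb'$, $\xi\in C$, lie in an interval of length $(q-1)m\|b'\|$. So some difference $h$ of two distinct members satisfies

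$$|h^Tb'|\le\frac{(q-1)m\|b'\|}{q^{m/2}-1}\le mq^{1-m/2}\|b'\|. \tag{5.4}$$

Let $S$ be the support of $h$. Choose $g_0\in S$ and a spanning tree of $S$ under linking. Form an $m\times m$ matrix $W$ from the column $u_{g_0}$, the columns $u_g$ for $g\notin S$, and the columns $h_gu_f-h_fu_g$ for the pairs $\{f,g\}$ of the tree. These columns and their negatives all occur in $B$.

All of them except $u_{g_0}$ are orthogonal to $h$. Thus, if $Wt=\zeta$ and $t_0$ is the coefficient of $u_{g_0}$, then

$$h_{g_0}t_0=h^T\zeta. \tag{5.5}$$

For $g\notin S$, the coefficient of $u_g$ is $\zeta_g$. To find the coefficient of a tree pair $\{f,g\}$, multiply each row of $Wt=\zeta$ by the corresponding entry of $h$, and sum over the subtree that this pair separates from $g_0$. Only that coefficient survives, multiplied by $\pm h_fh_g$. As $h$ is integral, we conclude that $W$ is nonsingular and $\|W^{-1}\|\le mq$.

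For $t\in R^m$, define $\hat z(t)\ge0$ by placing $\max(t_k,0)$ on the column $W_k$ of $B$, $\max(-t_k,0)$ on the column $-W_k$, and zero elsewhere. Then $B\hat z(t)=Wt$, $\|\hat z(t)\|=\|t\|$, and $\hat z$ has Lipschitz constant one. With $B'=[A'^T,I]$, the map

$$t\mapsto W^{-1}\big(b'-(B'-B)\hat z(t)\big)$$

is a contraction with constant at most $1/2$. Its fixed point satisfies $B'\hat z(t)=b'$ and $\|t\|\le2mq\|b'\|$. By (5.5),

$$|t_0|\le|h^Tb'|+mq\,\alpha\|t\| .$$

At most $m-1$ components of $\hat z(t)$ exceed $|t_0|$. Together with (5.4), this proves (5.3). □

**Corollary 5.1** *There are constants $c>0$ and $m_0$ with the following property. Let $n\ge m\ge m_0$ and $Q=\binom{n+m}{m}$. There is a strictly feasible system with integer data of absolute value at most $\sqrt n$, and at most two nonzero entries in each column of $A^T$, such that every $(Q^{-2c},\beta)$-perturbation with $\beta\le1/2$ has margin at most $\beta Q^{-c}$.*

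**Proof.** Put $\Gamma=10^6\cdot802^2$. If $n\ge\Gamma m$, let $m'=200\lfloor m/200\rfloor$, and use Bertrand's postulate to choose a prime $q$ between $\frac12\sqrt{n/(10^6m)}$ and $\sqrt{n/(10^6m)}$. Otherwise, let $m'=200\lfloor m/(200\Gamma)\rfloor$ and $q=401$. In both cases $q\ge401$ and $10^6q^2m'\le n$. We also have

$$m\ln(1+n/m)\le\ln Q\le m\big(1+\ln(1+n/m)\big).$$

The upper bound gives $q^{m'}\ge Q^{4c}$ for an absolute constant $c>0$. The lower bound gives $3n^2\le Q^c$ when $m_0$ is large.

Take (5.2) with $m'$ inequalities and zero right-hand side. Pad it to $n$ variables with zero columns, and to $m$ inequalities with zero rows whose right-hand sides are $1$.

Given a perturbation, set the added variables to zero and apply Theorem 5.1 to the first $m'$ inequalities. This is allowed because $Q^{-2c}\le1/(2m'q)$. At the resulting point, the added inequalities have slack at least $1-2\beta\ge0$. They contribute only $m-m'$ further components to $z$. Since $m'q\le n$, inequality (5.3) yields

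$$\nu\le3n^2Q^{-2c}\beta\le Q^{-c}\beta .\qquad\square$$

For feasible systems with $n\ge m$ and polynomially bounded coefficients, Proposition 2.2 always supplies a margin of at least $\beta Q^{-1-o(1)}$ as $m\to\infty$. In the worst case, the best right-hand side perturbation therefore secures a threshold of exactly $\beta Q^{-\Theta(1)}$.

## 6. Concluding Remark

The requirement in [14] that $\epsilon_1$ be sufficiently small cannot be replaced by an inverse polynomial bound, even after the best perturbation of size $1/n$. This does not show that the method diverges. It also says nothing against a random perturbation made after the objective is fixed, or against variants that freeze only an independent subset of the nearly active constraints.

For right-hand side perturbations, the order of the exponent is settled. When the matrix may also change by $1/n$, a gap remains. For $m=n$ and bounded row sums, the best attainable margin lies, in the worst case, between $2^{-O(n)}$ and the quantity (3.7).
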